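# Soft Penalties Can Miss Nearly All Sobolev Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m<n$. In Monge–Kantorovich fitting, a probability measure on $\mathbb R^n$ is approximated by a measure on the image of a map of $m$ variables. The $W^{k,q}$ norm of the map is either capped by a budget or added to the objective as a penalty. Kobayashi, Hayase and Kim expected the two formulations to be equivalent. We show that this fails for every admissible choice of exponents, and we measure the failure.

If $(k-1)q>m$, there is a target that no finite budget fits exactly, for which the budgets of all penalized minimizers form a set of arbitrarily small Lebesgue measure. If $k<m$, these budgets can be confined to constant-factor windows around any sequence tending to infinity. For targets supported away from the boundary, Lagrangian duality holds up to a constant factor in the budget if and only if $k\ge m$.

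## 1. Introduction

### 1.1. Motivation

Picture a drone that surveys a road and pays for its acceleration. Coming to a halt costs a definite amount of energy, however brief the halt. Once at rest, the drone can perform many tiny manoeuvres almost for free. An operator with a fixed battery may be left with enough energy for half a stop. An operator who buys energy by the unit will never buy half a stop, at any price.

So capping a resource and pricing it can lead to different plans. We ask how different they can be.

### 1.2. The General Problem

We use the framework of Kobayashi, Hayase and Kim [KHK]. Let $X\subset\mathbb R^m$ and $\Omega\subset\mathbb R^n$. A map $f\in W^{k,q}(X;\mathbb R^n)$ is *admissible* if $f(X)\subset\Omega$. For a finite measure $\rho$ on $\Omega$, put
$$\mathscr C(f)=\Big(\sum_{j=1}^n\sum_{|\alpha|\le k}\|\partial^\alpha f^j\|_{L^q(X)}^q\Big)^{1/q},\qquad \mathscr J_p(f;\rho)=\int d(y,f(X))^p\,d\rho(y).$$
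For a probability measure, $\mathscr J_p$ is the least Monge–Kantorovich $p$-cost of moving $\rho$ onto $f(X)$. We compare two problems over admissible maps.

> **Hard constraint (HC).** Given $\ell$, minimize $\mathscr J_p$ subject to $\mathscr C\le\ell$.
>
> **Soft penalty (SP$_r$).** Given $\lambda>0$, minimize $\mathscr J_p+\lambda\mathscr C^r$.

The penalty in [KHK] has $r=1$. We allow any $r>0$. Write $J(\ell)=J_\rho(\ell)$ for the value of (HC), defined for $\ell\ge\ell_{\min}:=\min\mathscr C$. This function is continuous and nonincreasing, and it tends to $0$ [KHK, §§3.2–3.3].

The set of *attained budgets* and the *Lagrangian lower bound* are
$$\mathcal B_r(\rho)=\{\mathscr C(f): f\text{ solves (SP}_r)\text{ for some }\lambda>0\},$$
$$J_r^*(\ell)=\sup_{\lambda\ge0}\ \inf_{t\ge\ell_{\min}}\{J(t)+\lambda(t^r-\ell^r)\}\le J(\ell).$$
A budget is attained exactly when it minimizes $t\mapsto J(t)+\lambda t^r$ for some $\lambda>0$.

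In [KHK, §1.7.4] the authors expect every maximally efficient solution of (HC), apart from endpoint cases, to solve (SP$_1$). Here *maximally efficient* means that no smaller budget achieves the same error.

This expectation fails whenever $J$ is not convex. Indeed, suppose $J(\ell)$ lies strictly above a chord. Choose $w$ strictly between $J(\ell)$ and the height of the chord at $\ell$, and let $\ell'$ be the least budget with $J(\ell')=w$. Optimizers at budget $\ell'$ are maximally efficient. They solve no penalized problem, because $J(\ell')$ is still above the chord.

### 1.3. Hypotheses

We keep the standing assumptions of [KHK].

- **(H.1)** $X$ is a compact, simply connected domain with nonempty interior and $C^1$ boundary.
- **(H.2)** $\Omega$ is compact and convex with nonempty interior $\Omega^\circ$, and $m<n$.
- **(H.3)** $k\ge1$, $1<q<\infty$ and $kq>m$.
- **(H.4)** $p\ge1$.

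### 1.4. Discussion of Main Results

Our first example applies when admissible maps are $C^1$. This includes all curves with $k\ge2$.

**Theorem 1.1 (Few Attained Budgets).** *Suppose $(k-1)q>m$. For all $r,\varepsilon>0$ there is a probability measure $\rho$, compactly supported in $\Omega^\circ$, such that $J_\rho(\ell)>0$ for every $\ell$ and $\mathcal B_r(\rho)$ has Lebesgue measure less than $\varepsilon$.*

Small measure cannot be improved to measure zero in general. If $p\ge2$, $0\in\Omega^\circ$ and $\rho\ne\delta_0$, then $\mathcal B_1(\rho)$ has positive measure (Proposition 5.1).

One may still hope that the penalty comes within a constant factor of each budget. Put
$$r_*=m/k\quad\text{if }k\ge2,\qquad r_*=\min\{m,2\}\quad\text{if }k=1.$$

**Theorem 1.2 (Long Gaps).** *Let $0<r<r_*$. There is a constant $C$ such that, for every sequence $T_i\to\infty$, some probability measure $\rho$, compactly supported in $\Omega^\circ$, satisfies $J_\rho>0$ and*
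$$\mathcal B_r(\rho)\subset[0,C]\cup\bigcup_i\,[T_i/C,\;CT_i].$$
*Moreover, for every $M\ge1$ there is $\ell\ge M$ with $J_r^*(\ell)<J(M\ell)$.*

In the other direction, we bound from below what a larger budget must gain.

**Theorem 1.3 (Equivalence up to a Constant).** *Let $\Omega'\subset\Omega^\circ$ be compact. There is $C>1$ such that the following hold for every probability measure $\rho$ on $\Omega'$ and every $\ell\ge\max\{1,\ell_{\min}\}$.*

1. *For all $L\ge\ell$,* $\;J(\ell)-J(C\ell)\ge(\ell/L)^{m/k}\,(J(\ell)-J(L))$.
2. *If $r\ge m/k$, then $J(C\ell)\le J_r^*(\ell)\le J(\ell)$.*
3. *If $r>m/k$ and $J(\ell)>0$, then $\mathcal B_r(\rho)$ meets $[\ell,\Gamma\ell]$, where $\Gamma=(2C^r)^{1/(r-m/k)}$.*

Note that $r_*>1$ exactly when $k<m$. So for the penalty of [KHK], duality holds up to a constant factor in the budget **if and only if $k\ge m$**. There is also a simple repair. By (H.3), the penalty $\lambda\mathscr C^q$ always satisfies parts 2 and 3.

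Exact equivalence fails in every regime.

**Theorem 1.4 (Failure of Equivalence).** *If $(k-1)q>m$ or $k<m$, the probability measures with nonconvex $J$ form a weak-\* open and dense set. For every choice of $m,n,k,q,p$ allowed by §1.3, there are balls $X,\Omega$ and a smooth positive density for which $J$ is nonconvex.*

The measures in Theorems 1.1 and 1.2 are singular. On any bounded range of budgets, the conclusions about $\mathcal B_r$ also hold for some smooth positive density (Remark 2.4).

### 1.5. Relationships with Existing Work

#### 1.5.1. Constrained and Penalized Fitting

Length-constrained principal curves were introduced in [KKLZ]. Penalized versions appear in [LS] and, with a Hessian penalty, in [MP]. For the length constraint and $p=2$, Delattre and Fischer [DF] proved that optimizers use their whole budget. O'Brien, Kobayashi and Kim [OKK] obtained strict decrease of the optimal value in the average-distance problem for a range of $p$. Such results do not decide whether $J$ is convex. We know of no published estimate of the set of budgets attained by a Sobolev penalty.

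#### 1.5.2. Duality Gaps

It is classical that weighted sums miss the nonconvex parts of a trade-off curve [DD]. György and Linder [GL] found such nonconvexity in entropy-constrained quantization. Our concern is how much of it Sobolev geometry permits.

#### 1.5.3. Sources of the Methods

Theorem 1.1 starts from an observation in [KHK, §1.7.3]: when $k>1$, making a curve pause has a cost that does not shrink with the pause. Theorem 1.3 combines the adaptive partitions of Birman and Solomyak [BS] with the averaging argument for submodular functions [NWF]. Section 4 sums Morrey's inequality over disjoint sets, as is usual in estimates of dimension distortion [Ka].

## 2. Preliminaries

Constants may depend on the data of §1.3, on $r$, and on the disc $D_0$ fixed in §2.3. We write $|E|$ for $m$-dimensional measure and $\operatorname{avg}_E$ for the average over $E$.

### 2.1. The Sobolev Constraint

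Fix $y_0\in\Omega^\circ$. We use four standard facts; see [AF, Ni, St].

**(F1) Compactness.** A sequence of admissible maps with bounded $\mathscr C$ has a subsequence converging weakly and uniformly to an admissible map, and $\mathscr C$ is lower semicontinuous along it. If $(k-1)q>m$, the convergence is in $C^1(X)$.

In particular, $\mathscr J_p$ and any condition $S\subset f(X)$ pass to the limit, so (HC) and (SP$_r$) have solutions.

**(F2) Extension.** There is a cube $Q_0\supset X$ such that every admissible $f$ extends to a map $F$ on $\mathbb R^m$, equal to $y_0$ outside $Q_0$, with
$$\|F\|_\infty\le C,\qquad \|F-y_0\|_{W^{k,q}}\le C(1+\mathscr C(f)).$$
This is Stein's extension followed by a cutoff. The map $F$ may leave $\Omega$.

**(F3) Gagliardo–Nirenberg.** For compactly supported $u$ and $1\le j\le k$,
$$\|D^ju\|_{kq/j}\le C\|u\|_\infty^{1-j/k}\|D^ku\|_q^{j/k}.$$

**(F4) Morrey.** If $s>m$ and $Q$ is a ball or a cube, then
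$$\operatorname{diam}u(Q)\le C\operatorname{diam}(Q)\,(\operatorname{avg}_Q|Du|^s)^{1/s}.$$

The next lemma combines two maps while keeping the values in $\Omega$.

**Lemma 2.1 (Gluing).** *Let $\Omega'\subset\Omega^\circ$ be compact. There is a $1$-Lipschitz map $\Theta:\mathbb R^n\to\Omega$, equal to the identity on $\Omega'$, with the following property. For $i=1,2$, let $Q_i$ be a cube of side $s_i$, and let $g_i\in W^{k,q}(3Q_i;\mathbb R^n)$ satisfy*
$$|g_i|\le M,\qquad s_i^{k-m/q}\|D^kg_i\|_{L^q(3Q_i)}\le A.$$
*Then there is an admissible $g$ with $\mathscr C(g)\le C(M,\Omega')(1+A)$ whose restrictions to two disjoint cubes in $X$ are $\Theta\circ g_1|_{Q_1}$ and $\Theta\circ g_2|_{Q_2}$, up to homotheties of the domains.*

*Proof.* Choose $\delta>0$ so that the closed $\delta$-neighborhood of the convex hull of $\Omega'$ lies in $\Omega$. Let $\Theta$ be the nearest-point projection onto that neighborhood, convolved with an even mollifier of radius $\delta$. Then $\Theta$ is smooth and $1$-Lipschitz, takes values in $\Omega$, and fixes $\Omega'$.

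Transfer the $g_i$ to two fixed cubes with disjoint triples in $X^\circ$. By interpolation, their $W^{k,q}$ norms are at most $C(M+A)$. Multiply them by cutoffs equal to $1$ on the cubes and supported in the triples, and call the sum $u$. The chain rule, Hölder's inequality and (F3) give $\mathscr C(\Theta\circ u)\le C(M,\Omega')(1+A)$. ∎

### 2.2. Excluding Budgets

**Definition 2.2.** Let $K$ be nonincreasing. A *witness* for $K$ is a quadruple $a<u\le v<b$ in its domain such that
$$K(v)>(1-\theta)K(a)+\theta K(b),\qquad \theta=\frac{u^r-a^r}{b^r-a^r}.\tag{2.1}$$

A witness for $J$ implies
$$\mathcal B_r(\rho)\cap[u,v]=\varnothing\qquad\text{and}\qquad J_r^*(u)<J(v).\tag{2.2}$$
Indeed, regard $J$ as a function of $\ell^r$. By monotonicity it lies strictly above the chord from $a$ to $b$ throughout $[u,v]$. No minimizer of $J(t)+\lambda t^r$ lies above that chord, and neither does $J_r^*(u)$.

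We construct witnesses in stages. For a compact set $S\subset\Omega$ and a finite measure $\sigma$, define
$$\Lambda(S)=\inf\{\mathscr C(f):S\subset f(X)\},$$
$$K_{S,\sigma}(\ell)=\min\{\mathscr J_p(f;\sigma):S\subset f(X),\ \mathscr C(f)\le\ell\}\qquad(\ell\ge\Lambda(S)).$$
By (F1), $\Lambda(S)$ is attained when finite.

**Lemma 2.3 (Combining Stages).** *Let $\sigma_0,\sigma_1,\dots$ be nonzero finite measures on $\Omega$, and put $S_i=\bigcup_{j\le i}\operatorname{supp}\sigma_j$. Assume that each $\Lambda(S_i)$ is finite. For each $i\ge1$, fix finitely many witnesses for $K_{S_{i-1},\sigma_i}$. Then there are arbitrarily small weights $\delta_i>0$ such that $\rho=\sigma_0+\sum_{i\ge1}\delta_i\sigma_i$ is finite and all the chosen quadruples are witnesses for $J_\rho$.*

*Proof.* Let $\mu$ be a finite measure with support $S$. For $\ell\ge\Lambda(S)$ we claim that
$$\delta^{-1}J_{\mu+\delta\sigma}(\ell)\longrightarrow K_{S,\sigma}(\ell)\qquad(\delta\to0).\tag{2.3}$$
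Testing with maps that cover $S$ shows that the left side is at most the right side. Hence optimizers $f_\delta$ satisfy $\mathscr J_p(f_\delta;\mu)=O(\delta)$. Any limit given by (F1) therefore covers $S$, which proves the opposite inequality in the limit.

Now choose the weights successively. Since (2.1) is strict and homogeneous in $K$, (2.3) shows that the witnesses of stage $i$ hold for the $i$th partial sum once $\delta_i$ is small. Adding a measure of mass $t$ changes each value of $J$ by at most $t(\operatorname{diam}\Omega)^p$. So these witnesses survive if all later weights are small enough. ∎

Normalizing $\rho$ affects neither its witnesses nor $\mathcal B_r(\rho)$.

**Remark 2.4.** The functions $d(\cdot,f(X))^p$ are uniformly Lipschitz on $\Omega$, so $J_\rho(\ell)$ is weak-\* continuous in $\rho$. Any finite set of witnesses thus persists on a neighborhood of $\rho$, and that neighborhood contains smooth positive densities.

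### 2.3. Layered Targets

Choose $R\in(0,1)$ with $\overline B(y_0,4R)\subset\Omega^\circ$. Let $\Pi=y_0+\mathbb R^m\times\{0\}$, let $P$ be the orthogonal projection onto $\Pi$, and put $D_0=\Pi\cap\overline B(y_0,R)$. Write $e=e_n$, and call $\zeta(z)=\langle z-y_0,e\rangle$ the *height* of $z$.

For a closed $m$-disc $D\subset D_0$, an integer $N\ge1$ and $0<h<R$, set
$$\sigma_{D,N,h}=\frac1N\sum_{a=1}^Nh^{-ap}\operatorname{Unif}(D+h^ae).$$
Thus
$$\mathscr J_p(f;\sigma_{D,N,h})=\frac1N\sum_{a=1}^N\operatorname{avg}_{y\in D}\Big(\frac{d(y+h^ae,f(X))}{h^a}\Big)^p.\tag{2.4}$$
This is at most $1$ whenever $f$ covers $D$. The weights make the layers equally important, and the separation of their heights forces a map to approach them separately.

## 3. Few Attained Budgets

Throughout this section $(k-1)q>m$. We show that fitting a fixed fraction of many layers requires high multiplicity, and that very high multiplicity costs hardly more than high multiplicity.

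### 3.1. Layers and Multiplicity

Write $N_f(y)=\#f^{-1}(y)$. For admissible $f$, the compact set
$$\Sigma_f=Pf\big(\partial X\cup\{\det D(Pf)=0\}\big)$$
is null in $\Pi$ by the area formula. Call $y\in\Pi$ *regular* for $f$ if $y\notin\Sigma_f$ and every point of $f^{-1}(y)$ is a density point of $f^{-1}(\Pi)$. Almost every $y$ is regular, since $Pf$ maps null sets to null sets.

A regular point has finitely many preimages, all interior to $X$. At each of them, $Df$ is an isomorphism onto $\mathbb R^m\times\{0\}$.

**Lemma 3.1 (One Layer per Preimage).** *Let $h\to0$ along a sequence, and let admissible maps $f_h$ converge in $C^1(X)$ to an admissible map $f$. If $N_f\le j$ almost everywhere on $D$, then*
$$\liminf\mathscr J_p(f_h;\sigma_{D,N,h})\ge1-j/N.$$

*Proof.* Fix a regular $y\in D$ with $N_f(y)\le j$, and fix $\eta\in(0,1)$. We claim that for small $h$, at most $j$ indices $a$ satisfy
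$$d(y+h^ae,f_h(X))\le(1-\eta)h^a.\tag{3.1}$$

Otherwise, along a subsequence, the same $j+1$ indices satisfy (3.1), with the distances attained at convergent points $x_a^h\in X$. The limits lie in $f^{-1}(y)$, so two indices $a<b$ have the same limit $x$. For small $h$, the vector $w=f_h(x_a^h)-f_h(x_b^h)$ satisfies
$$|w|\le4h^a,\qquad \langle w,e\rangle\ge\eta h^a-2h^b\ge\eta h^a/2.$$
On the other hand, $C^1$ convergence gives
$$w=Df(x)(x_a^h-x_b^h)+o(|x_a^h-x_b^h|).$$
Since $Df(x)$ is injective with range orthogonal to $e$, this yields $\langle w,e\rangle=o(|w|)$, a contradiction.

Let $\eta\to0$ for each such $y$, and apply Fatou's lemma to (2.4). ∎

Conversely, extra preimages can be lifted onto layers at negligible cost.

**Lemma 3.2 (Lifting Sheets).** *Let $S\subset\Omega$ be compact, and let $U\subset D_0$ be an open $m$-disc with $S\cap P^{-1}(U)=U$. Suppose an admissible $g$ covers $S$ and has $N_g>N$ on a subset of $U$ of positive measure. For every $\varepsilon>0$ there is a closed disc $D\subset U$ such that, for all small $h$,*
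$$\Lambda(S\cup\operatorname{supp}\sigma_{D,N,h})\le\mathscr C(g)+\varepsilon.$$

*Proof.* Choose a regular $y\in U$ with distinct preimages $x_0,\dots,x_N$. For small $s$, the balls $B_a=B(x_a,2s)$ are disjoint, lie in $X^\circ$, and satisfy $Pg(B_a)\subset U$.

*Step 1: flattening.* Put $g^\perp=g-Pg$. This map and all its weak derivatives up to order $k$ vanish almost everywhere on $g^{-1}(\Pi)$. For small $s$, that set fills at least half of each $B_a$. Repeated use of Poincaré's inequality gives
$$\|D^ig^\perp\|_{L^q(B_a)}\le Cs^{k-i}\|D^kg\|_{L^q(B_a)}\qquad(0\le i\le k).$$
Take cutoffs $0\le\chi_a\le1$ supported in $B_a$, equal to $1$ on $B(x_a,s)$, with $|D^i\chi_a|\le Cs^{-i}$. Then $\tilde g=g-\sum_a\chi_ag^\perp$ satisfies
$$\|\tilde g-g\|_{W^{k,q}}\le C\sum_a\|D^kg\|_{L^q(B_a)}\longrightarrow0\qquad(s\to0).$$
Fix $s$ with $\mathscr C(\tilde g)<\mathscr C(g)+\varepsilon$. The map $\tilde g$ is admissible by convexity. It still covers $S$: if $x\in B_a$ and $g(x)\in S$, then $g(x)\in U$, so $\tilde g(x)=g(x)$.

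*Step 2: lifting.* On $B(x_a,s)$ we have $\tilde g=Pg$, which is a local diffeomorphism into $\Pi$ at $x_a$. In particular, $\tilde g(B(x_0,s))$ contains a neighborhood $W\subset U$ of $y$ in $\Pi$. Choose $s'<s$, and then a closed disc $D$ centered at $y$, so that
$$D\subset\tilde g(B(x_a,s'/2)),\qquad \tilde g(B(x_a,s'))\subset W\qquad(1\le a\le N).$$
Take cutoffs $0\le\psi_a\le1$ supported in $B(x_a,s')$ and equal to $1$ on $B(x_a,s'/2)$. Set
$$g_h=\tilde g+\sum_{a=1}^Nh^a\psi_ae.$$
This map is admissible and covers every layer $D+h^ae$. The values that were moved lie in $W$, which is still covered from $B(x_0,s)$. Hence $g_h$ covers $S$. Finally, $\mathscr C(g_h)\to\mathscr C(\tilde g)$ as $h\to0$. ∎

### 3.2. A Single Stage

**Proposition 3.3.** *Let $S\subset\Omega^\circ$ be compact with $a:=\Lambda(S)<\infty$, and let $U$ be as in Lemma 3.2. Given $\varepsilon>0$ and an integer $N_0$, there are $b>a$ and $\sigma=\sigma_{D,N,h}$, with $D\subset U$ and $N\ge N_0$, such that:*

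1. *$\Lambda(S\cup\operatorname{supp}\sigma)\le b$;*
2. *either $b-a<3\varepsilon$, or $(a,\,a+\varepsilon,\,b-2\varepsilon,\,b)$ is a witness for $K_{S,\sigma}$.*

*Proof.* Define
$$\Lambda_j=\inf\big\{\mathscr C(f):S\subset f(X),\ |\{y\in U:N_f(y)>j\}|>0\big\}.$$
This sequence is nondecreasing, and $\Lambda_j\ge a$.

It is also bounded. Take smooth maps $\xi_i$ into $\mathbb R^m\times\{0\}$, with disjoint supports in a cube, each of whose images contains an $m$-disc about $0$. Let $y$ be the center of $U$. For small enough $c_i>0$, the series $y+\sum_ic_i\xi_i$ converges in $C^k$. For every $j$, its sum covers some disc about $y$ more than $j$ times. Glue this map to the extension of a cover of $S$, using Lemma 2.1 with $\Omega'=S$. The result is a competitor for every $\Lambda_j$.

Let $\Lambda_\infty=\lim\Lambda_j$, and put
$$u=a+\varepsilon,\qquad v=\Lambda_\infty-\varepsilon,\qquad b=\Lambda_\infty+\varepsilon,\qquad \theta=\frac{u^r-a^r}{b^r-a^r}.$$
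Choose $j$ with $\Lambda_j>v$, and then $N\ge N_0$ with $j/N<\theta$. Since $\Lambda_N<b$, Lemma 3.2 provides a disc $D$ for which part 1 holds for all small $h$. Write $K_h=K_{S,\sigma_{D,N,h}}$. Then $K_h(b)=0$, and $K_h(a)\le1$ because $D\subset S$.

Suppose $b-a\ge3\varepsilon$, so that $u\le v$. Every subsequential limit $f$ of minimizers for $K_h(v)$ covers $S$ and has $\mathscr C(f)\le v<\Lambda_j$. Hence $N_f\le j$ almost everywhere on $U$. By (F1) and Lemma 3.1,
$$\liminf_{h\to0}K_h(v)\ge1-j/N>1-\theta.$$
This gives (2.1) for small $h$. ∎

### 3.3. Proof of Theorem 1.1

By Jensen's inequality, a constant map attains $\ell_{\min}$. Choose $y_0\in\Omega^\circ$ close to its value, and then $R$ so small that $\Lambda(D_0)<\ell_{\min}+\varepsilon/2$. This is possible because $D_0$ is covered by $y_0+R\xi$ for a fixed smooth $\xi$ with $|\xi|\le2$.

Choose open discs $U_i\subset D_0$ with disjoint closures, dense union and $\sum_i|U_i|<|D_0|$. For instance, center each sufficiently small disc at the first point of a dense sequence in the relative interior of $D_0$ that lies outside the previous closures. Their radii tend to zero, and
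$$Z=D_0\setminus\bigcup_i\overline{U_i}$$
has positive measure. Every point of $Z$ is an accumulation point of any sequence $y_i\in U_i$.

Let $\sigma_0=\operatorname{Unif}(D_0)$, and fix $\varepsilon_i>0$ with $3\sum_i\varepsilon_i<\varepsilon/2$. At stage $i$, apply Proposition 3.3 to $S_{i-1}$, $U_i$ and $\varepsilon_i$, with $N_0=i$. Its hypothesis holds because the earlier layers lie over other discs. We obtain measures $\sigma_i$, sets $S_i$ as in Lemma 2.3, and a nondecreasing sequence $L_i=\Lambda(S_i)<\infty$.

We claim that $L_i\to\infty$. Otherwise (F1) gives one admissible $f$ covering every $S_i$. The center $y_i\in U_i$ of the disc used at stage $i$ then has at least $i$ preimages under $Pf$, one for each layer. By compactness and the inverse function theorem, the number of preimages under $Pf$ is finite and locally constant on $\Pi\setminus\Sigma_f$. So all accumulation points of $(y_i)$ lie in $\Sigma_f$. This gives $Z\subset\Sigma_f$, although $\Sigma_f$ is null.

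Let $\rho$ be the normalized measure from Lemma 2.3. No admissible map covers its support, so $J_\rho>0$. By (2.2), the part of $\mathcal B_r(\rho)$ in $[L_{i-1},L_i]$ has measure at most $3\varepsilon_i$. The whole set therefore has measure at most
$$L_0-\ell_{\min}+3\sum_i\varepsilon_i<\varepsilon.\qquad∎$$

## 4. Long Gaps

We now drop the assumption $(k-1)q>m$. Covering $N$ layers costs about $N^{k/m}$. When $k<m$, the price per layer thus falls as $N$ grows. We must check that approaching layers without covering them does not spoil this effect.

### 4.1. A Lower Bound for Layered Targets

**Lemma 4.1.** *For each $\gamma\in(0,r_*)$ there is $C$ such that, for all $\ell\ge\max\{1,\ell_{\min}\}$ and all $N$,*
$$\liminf_{h\to0}J_{\sigma_{D_0,N,h}}(\ell)\ge1-C\big(\ell/N^{k/m}\big)^\gamma.$$

*Proof.* Take a sequence $h\to0$ realizing the lower limit. Let $f_h$ be optimizers, and let $F_h$ be their extensions from (F2). For $\eta\in(0,1)$, let $E_a(\eta)$ be the set of $y\in D_0$ satisfying (3.1). Since $1-t^p\le p(1-t)_+$ for $t\ge0$,
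$$1-\mathscr J_p(f_h;\sigma_{D_0,N,h})\le p\int_0^1\frac{\sum_a|E_a(\eta)|}{N|D_0|}\,d\eta.\tag{4.1}$$
We will show that, along a subsequence independent of $\eta$,
$$\limsup\sum_a|E_a(\eta)|\le\begin{cases}C\eta^{-m/2}\ell^m,&k=1,\\ C\ell^{m/k},&k\ge2.\end{cases}\tag{4.2}$$
The integrand in (4.1) is at most $1$, and $\min\{1,t\}\le t^{\gamma k/m}$. The lemma then follows from the reverse Fatou lemma. When $k=1$, the resulting factor $\eta^{-\gamma/2}$ is integrable because $\gamma<2$.

To prove (4.2), assume $h<\eta/6$, so that the intervals $I_a=[\eta h^a/2,3h^a]$ are disjoint. For $y\in E_a(\eta)$, choose $z\in f_h(X)$ with $|z-y-h^ae|\le(1-\eta)h^a$. Taking the $e$-component and expanding the square give
$$\eta h^a\le\zeta(z)\le2h^a,\qquad |z-y|^2\le2h^a\zeta(z).\tag{4.3}$$

**Case 1: $k=1$.** By (4.3), the balls $\overline B(z,\sqrt{2/\eta}\,\zeta(z))$ cover $E_a(\eta)$. For each $a$, select a disjoint subfamily whose fivefold enlargements still cover. List the selected centers for all $a$ together as $z_i$, and put $t_i=\zeta(z_i)$. Then
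$$\sum_a|E_a(\eta)|\le C\eta^{-m/2}\sum_it_i^m.$$

The balls $B(z_i,t_i/2)$ are disjoint: for equal $a$ by selection, and for different $a$ because their heights lie in different intervals $I_a$. None contains $y_0$.

Choose $x_i\in F_h^{-1}(z_i)$, and let $B_i$ be the largest open ball about $x_i$ that $F_h$ maps into $B(z_i,t_i/2)$. The $B_i$ are disjoint subsets of $Q_0$, and $\operatorname{diam}F_h(B_i)\ge t_i/2$. By (F4) and Hölder's inequality,
$$\sum_it_i^m\le C\sum_i|B_i|^{1-m/q}\Big(\int_{B_i}|DF_h|^q\Big)^{m/q}\le C\ell^m.$$

**Case 2: $k\ge2$.** Put $T=\ell^{1/k}$ and fix $s\in(m,kq)$. By (F3), $\|DF_h\|_{kq}\le CT$. Rellich's theorem and interpolation give a subsequence with $F_h\to F$ uniformly and $DF_h\to DF$ in $L^s$.

For each $a$, take a grid of side $h^a/T$. Let $V_a$ be the union of those grid cubes that contain a point where $\zeta\circ F_h\in[\eta h^a,2h^a]$. All $V_a$ lie in a fixed bounded set. By (4.3), each point of $E_a(\eta)$ lies within $2h^a$ of $F_h(Q)$ for one of these cubes $Q$. Using (F4) and $m<s$, we get
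$$|E_a(\eta)|\le C\sum_Q\big(h^a+\operatorname{diam}F_h(Q)\big)^m\le CT^m\int_{V_a}\big(1+|DF_h/T|^s\big).\tag{4.4}$$

Call such a cube *good* if the oscillation of $\zeta\circ F_h$ on it is at most $\eta h^a/2$. On a good cube the height stays in $I_a$. Good cubes for different $a$ are therefore disjoint, and their total contribution to (4.4), summed over $a$, is at most $CT^m$.

Every other cube satisfies, by (F4),
$$|Q|\le C(\eta T)^{-s}\int_Q|D(\zeta\circ F_h)|^s.$$
Uniform convergence gives $\sup_{V_a}|\zeta\circ F|\to0$. Also $D(\zeta\circ F)=0$ almost everywhere on $\{\zeta\circ F=0\}$. Together with strong convergence of the gradients, this yields
$$\int_{V_a}|D(\zeta\circ F_h)|^s\longrightarrow0.$$
So the remaining cubes have total volume tending to zero. The functions $|DF_h|^s$ are uniformly integrable and $N$ is fixed, so their contribution to (4.4) tends to zero as well. ∎

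### 4.2. Proof of Theorem 1.2

Any $N$ discs $D_0+t_ae$ with $0\le t_a\le R$ can be covered with budget $CN^{k/m}$. To see this, fix smooth maps $\xi$ and $\psi$ supported in the unit ball, with $|\xi|\le2$ and $0\le\psi\le1$, such that $\xi(\{\psi=1\})$ contains the unit disc of $\mathbb R^m\times\{0\}$. Choose $N$ disjoint balls $B(x_a,s)\subset X$ with $s=cN^{-1/m}$, and take
$$f(x)=y_0+\sum_a(R\xi+t_a\psi e)\big((x-x_a)/s\big).$$
All derivatives up to order $k$ are bounded by $Cs^{-k}$, as required.

Fix $\gamma\in(r,r_*)$. Passing to a subsequence and changing each $T_i$ by a bounded factor, we may assume $T_i=N_i^{k/m}$ with integers $N_i\ge2N_{i-1}$, where $N_0=T_0=1$. We may also make each ratio $T_i/T_{i-1}$ as large as needed.

Put $\sigma_0=\operatorname{Unif}(D_0)$ and $\sigma_i=\sigma_{D_0,N_i,h_i}$. Whatever the $h_i$, the set $S_i$ consists of at most $2N_i$ discs. Hence $\Lambda(S_i)\le C_1T_i$ for a fixed $C_1\ge1$.

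At stage $i$, write $K=K_{S_{i-1},\sigma_i}$, $a=C_1T_{i-1}$ and $b=C_1T_i$. Then $K(a)\le1$ and $K(b)=0$. If $2a\le u\le v<b$, the coefficient in (2.1) satisfies
$$\theta\ge(1-2^{-r})(u/b)^r.$$
Moreover $K\ge J_{\sigma_i}$. By Lemma 4.1, there is a fixed $C_2$ such that $(a,u,v,b)$ is a witness for all small $h_i$ whenever
$$C_2(v/T_i)^\gamma<(u/T_i)^r.\tag{4.5}$$

Since $\gamma>r$, there is a fixed small $c_1>0$ such that (4.5) holds for $v=2u$ and all $u\le c_1T_i$. Finitely many such intervals $[u,2u]$ cover $[2C_1T_{i-1},c_1T_i]$. If $T_i/T_{i-1}$ is large enough, (4.5) also holds for $u=2a$ and $v=2ia$. Choose $h_i$ so that all these quadruples are witnesses.

Lemma 2.3 and (2.2) give a probability measure $\rho$ with
$$\mathcal B_r(\rho)\subset[0,2C_1]\cup\bigcup_i[c_1T_i,\,2C_1T_i].$$
The additional witnesses give $J_r^*(\ell_i)<J(i\ell_i)$ for $\ell_i=2C_1T_{i-1}$. This proves the last assertion of the theorem. Since $J_r^*\ge0$, it also shows that $J>0$ everywhere. ∎

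## 5. What the Soft Penalty Does Attain

### 5.1. Proof of Theorem 1.3

**Part 1.** Let $f_0,f_1$ be optimizers at budgets $\ell,L$, and let $F_0,F_1$ be their extensions from (F2). We will add a well-chosen piece of $F_1$ to $f_0$.

Fix $\tau\in(0,1]$. Starting with $Q_0$, bisect a cube $Q$ of side $s$ in every direction whenever
$$s^{kq-m}\int_{3Q}|D^kF_1|^q>(\tau^kL)^q.$$
The tripled cubes of one generation have bounded overlap. So the number of cubes subdivided in generation $j$ is at most
$$\min\big\{2^{jm},\;C2^{-j(kq-m)}\tau^{-kq}\big\}.$$
Use the first bound when $2^j\le1/\tau$ and the second otherwise. Since $kq>m$, the process ends in a partition with at most $C_3\tau^{-m}$ cubes.

Take $\tau=C_3^{1/m}(\ell/L)^{1/k}$. If this exceeds $1$, then $L\le C\ell$ and the assertion is immediate. Otherwise the partition has at most $(L/\ell)^{m/k}$ cubes. For each of them put
$$G_Q=\int\Big(d(y,f_0(X))^p-d(y,F_1(Q))^p\Big)_+\,d\rho(y).$$
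The sets $F_1(Q)$ cover $f_1(X)$, so $\sum_QG_Q\ge J(\ell)-J(L)$. Some cube therefore has
$$G_Q\ge(\ell/L)^{m/k}(J(\ell)-J(L)).$$

Apply Lemma 2.1 to $F_0$ on $Q_0$ and $F_1$ on this cube. The resulting map has $\mathscr C(g)\le C(\ell+\tau^kL)\le C\ell$. The map $\Theta$ is $1$-Lipschitz and fixes $\operatorname{supp}\rho$, so it increases no distance to a point of that support. Hence $\mathscr J_p(g;\rho)\le J(\ell)-G_Q$.

**Part 2.** Put $\Delta=J(\ell)-J(C\ell)$. Part 1 and monotonicity give
$$J(t)\ge J(\ell)-(t/\ell)^{m/k}\Delta\quad(t\ge\ell),\qquad J(t)\ge J(\ell)\quad(t\le\ell).\tag{5.1}$$
If $r\ge m/k$ and $\lambda=\Delta/\ell^r$, then $J(t)+\lambda t^r\ge J(\ell)$ for all $t$. Thus $J_r^*(\ell)\ge J(\ell)-\Delta=J(C\ell)$.

**Part 3.** Since $J(\ell)>0$ and $J(t)\to0$, (5.1) forces $\Delta>0$. Take $\lambda=\Delta/(2(C\ell)^r)$. At $t=C\ell$, the function $J(t)+\lambda t^r$ equals $J(\ell)-\Delta/2$. By (5.1), it is at least $J(\ell)$ both for $t\le\ell$ and for $t\ge\Gamma\ell$. All its minimizers therefore lie in $(\ell,\Gamma\ell)$. ∎

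### 5.2. Positive Measure

**Proposition 5.1.** *Suppose $p\ge2$ and $0\in\Omega^\circ$. For every probability measure $\rho\ne\delta_0$ on $\Omega$, the set $\mathcal B_1(\rho)$ has positive Lebesgue measure.*

*Proof.* Let $V(\lambda)$ be the value of (SP$_1$). It is concave, and wherever it is differentiable, $V'(\lambda)$ is the budget of every minimizer. We have $V(\lambda)\to0<\mathscr J_p(0)$ as $\lambda\to0$. Since $|\mathscr J_p(f)-\mathscr J_p(0)|\le C\mathscr C(f)$, we also have $V(\lambda)=\mathscr J_p(0)$ for large $\lambda$. Let $\lambda_0>0$ be the least such $\lambda$.

For a minimizer $f$, choose measurably a nearest point $\pi(y)\in f(X)$ to each $y$, and put
$$\phi(t)=\int|y-(1+t)\pi(y)|^p\,d\rho(y)\ \ge\ \mathscr J_p((1+t)f).$$
Equality holds at $t=0$ and $t=-1$.

At $\lambda_0$, the only minimizer is $0$. Indeed, a nonzero minimizer would have $\mathscr J_p(f)<\mathscr J_p(0)$, so $\pi$ would not vanish $\rho$-almost everywhere. Then $\phi$ would be strictly convex, and $f/2$ would have penalized value less than $V(\lambda_0)$.

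By (F1), minimizers for $\lambda$ slightly below $\lambda_0$ are therefore uniformly small. They are nonzero by the definition of $\lambda_0$. Fix such a $\lambda$ and a minimizer $f$, and put $\ell=\mathscr C(f)>0$. The map $(1+t)f$ is admissible for small $|t|$, and $\phi$ is $C^2$. Minimality gives $\phi'(0)=-\lambda\ell$, so
$$V(\lambda+s)\le V(\lambda)+s\ell+st\ell+Ct^2.$$
Taking $t=-s\ell/(2C)$ shows that $V''(\lambda)<0$ whenever it exists. Thus the monotone function $V'$ has nonzero derivative almost everywhere on an interval, and its range has positive measure. ∎

## 6. Failure of Equivalence in Every Regime

We prove Theorem 1.4, taking $r=1$. Nonconvexity of $J$ is an open condition by Remark 2.4.

### 6.1. Density

Measures with finite support $A\subset\Omega^\circ$ are dense. Given one, choose $D_0$ disjoint from $P(A)$, and let $\sigma_0$ be that measure plus a small multiple of $\operatorname{Unif}(D_0)$. A finite set is covered by a smooth admissible map, so $\Lambda(A\cup D_0)<\infty$ by Lemma 2.1.

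If $(k-1)q>m$, run the construction of §3.3 from this $\sigma_0$. Since $L_i\to\infty$ and $\sum\varepsilon_i<\infty$, some stage provides a witness. If $k<m$, run the construction of §4.2. By Lemma 2.1, covering $A$ as well changes only the constants.

In both cases Lemma 2.3 gives measures with nonconvex $J$ arbitrarily close to $\sigma_0$.

### 6.2. The Remaining Parameters

If $k>m$, then $(k-1)q>m$, so only $k=m$ remains. By Remark 2.4 it suffices to find any target with nonconvex $J$. Suppose instead that $J$ is convex for all balls $X,\Omega$ and all targets. By (2.3), every $K_{S,\sigma}$ is then convex.

Take $X=\overline B(0,\varepsilon)$, and write $g(x)=f(\varepsilon x)$ on the unit ball. Then
$$\varepsilon^{q-m}\mathscr C(f)^q=\sum_{j,\,|\alpha|\le k}\varepsilon^{(1-|\alpha|)q}\|\partial^\alpha g^j\|_q^q.\tag{6.1}$$
Define $K^0_{S,\sigma}$ like $K_{S,\sigma}$, but on the unit ball, with budget $(\sum_{i,j}\|\partial_ig^j\|_q^q)^{1/q}$, and with only affine maps allowed if $k\ge2$.

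This function is convex too. Indeed, its minimizers at two budgets have norms in (6.1) exceeding those budgets by $o(1)$ at most. Convexity for each $\varepsilon$ supplies a competitor at any intermediate budget, up to $o(1)$, with error on or below the chord. By (F1), these competitors have a subsequential limit as $\varepsilon\to0$. By (6.1), that limit is affine if $k\ge2$.

**Case 1: $k\ge2$.** Let $\Omega$ be the unit ball and $S=\{0\}$. Let $D_\delta$ be the disc of radius $\delta<1$ about $0$ in $\mathbb R^m\times\{0\}$, and take
$$\sigma=\delta^{-p}\operatorname{Unif}(D_\delta)+2\delta_e,$$
where $\delta_e$ is the unit mass at $e$. The maps $x\mapsto(\delta x,0)$ and $x\mapsto x_1e$ show that $K^0(C\delta)\le2$ and $K^0(C)\le1$. Convexity gives
$$K^0(\ell)\le2-\ell/(2C)\qquad(2C\delta\le\ell\le C).\tag{6.2}$$

On the other hand, the image of a competitor with budget $\ell$ lies in $V\cap\overline B(0,C'\ell)$ for some $m$-dimensional linear subspace $V$. Let $\beta$ be the length of the projection of $e$ onto $V$. The atom at $e$ contributes at least $2-2pC'\beta\ell$.

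The sine of the largest principal angle between $V$ and $\mathbb R^m\times\{0\}$ is at least $\beta$. So the disc contributes at least $c\beta^p$. Uniformly in $\delta$, we obtain
$$K^0(\ell)\ge2+\min_{0\le\beta\le1}(c\beta^p-2pC'\beta\ell)=2-o(\ell)\qquad(\ell\to0).$$
This contradicts (6.2).

**Case 2: $k=m=1$.** After constant-speed reparametrization, the budget in $K^0$ is a fixed multiple of length in the $\ell^q$ norm. Take $S=\{\pm e_1\}$, $\sigma=\delta_{He}$ and $\Omega=\overline B(0,H)$.

As $H\to\infty$, the concave functions $(H^p-K^0)/(pH^{p-1})$ converge to the greatest $e$-coordinate $G(L)$ reached by a path of length at most $L$ through $\pm e_1$. The highest point is visited either between these two points or outside that part of the path. Hence
$$G(L)=\max\big\{((L/2)^q-1)^{1/q},\;L-2\big\}\qquad(L\ge2).$$
We have $G(L)=L-2$ at $L=2,4,5$, so concavity forces this equality on all of $[2,5]$. But $q>1$ gives $G(L)>L-2$ for $L$ slightly above $2$. This contradiction completes the proof. ∎

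## 7. Conclusion

Varying the weight of a Sobolev penalty need not trace out the solutions of the constrained problem. For $C^1$ maps it can miss all budgets outside a set of arbitrarily small measure. For $k<m$ it can skip ranges of unbounded ratio. For interior targets, penalizing the $q$th power of the norm rules out the second failure, but no power rules out the first.

Two questions about long gaps remain open here. At $r=m/k$ we have duality up to a constant, but we do not know whether the gaps have bounded ratio. For $k=1$ and $m\ge3$, we locate the threshold power only between $2$ and $m$. In all other cases it is exactly $m/k$.
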